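# Quantile GARCH and quantile autoregression without monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quantile autoregressive and quantile GARCH models, the coefficients are unknown functions of one uniform variable. Quantile regression recovers these functions when the response is increasing in that variable. This paper removes the monotonicity requirement in two models. The first is the quantile GARCH(1,1) model with an unbounded increasing intercept, persistence bounded away from one, and a finite fractional moment. The second is a linear regression or autoregression whose coefficients trace a compact regular simple arc, with stationary ergodic regressors that have conditional densities. Over compact classes of $C^1$ curves with a fixed orientation, a multiscale minimum distance estimator is $\sqrt n$-consistent. Moreover, crossing makes the shape of the curve easier to estimate. Suppose the curves have Hölder smoothness $s>2$. On compact ranges of levels where the GARCH persistence decreases towards the tail with nonzero slope, the same estimator recovers the curve traced by the coefficients at the rate $(\log n/n)^{2s/(s+2)}$, which is faster than $1/n$. The linear model has this rate near nondegenerate crossing levels. The exponent is minimax optimal around an explicit family of quantile GARCH curves, and in linear regression with i.i.d. bounded regressors of bounded density.

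## 1 Introduction

In the ARCH and GARCH models of Engle (1982) and Bollerslev (1986), the past changes only the scale of a return. Quantile time series models let it change the whole conditional distribution. The quantile autoregression (QAR) of Koenker and Xiao (2006) takes the coefficients to be unknown functions of i.i.d. standard uniform variables $U_t$. Zhu, Tan, Zheng and Li (2023) brought this idea to volatility modeling through the quantile GARCH(1,1) process
$$y_t=\omega(U_t)+\alpha(U_t)\sum_{j\ge1}\beta(U_t)^{j-1}|y_{t-j}|. \tag{1.1}$$

The estimation theory for these models requires the right side to be increasing in $U_t$. Substituting $\tau$ for $U_t$ then gives the conditional $\tau$-quantile, and quantile regression (QR) estimates the coefficient functions at the rate $n^{-1/2}$. Otherwise the curves indexed by $\tau$ cross. Fan and Fan (2006) pointed out that identification and the consistency of QR are then in question; see also Phillips (2015). Zhu et al. (2023, Remark 2.2) leave the shape of $\beta$ free. Under our assumptions, crossing occurs unless $\beta$ is weakly U-shaped about the median (Proposition 2.1).

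The usual remedies rearrange the fitted curves (Chernozhukov et al., 2010) or use a model that cannot cross (e.g., Ando et al., 2026). Neither estimates the coefficient functions of a process that does cross.

Such a process is still a random-coefficient model. For linear regression, the law of the coefficients can be identified and estimated (Beran and Hall, 1992; Beran and Millar, 1994), but the problem is ill-posed. Minimax rates for the coefficient density are slow (Holzmann and Meister, 2020), and its distribution functions and quantiles are irregularly identified (Escanciano, 2023). This leaves a basic question. Is the $\sqrt n$ rate in quantile models due to monotonicity, or is it enough that the latent variable is scalar?

This paper makes three contributions. First, we show that a scalar latent variable is enough in the two models of Section 2. One estimator is $\sqrt n$-consistent over compact classes of curves, with or without crossing, and it comes with finite-sample confidence sets. In the linear model no coefficient need be monotone, and the curves may cross at every value of the regressors.

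Secondly, we show that crossing improves the rate for the shape of the curve. For model (1.1) with smoothness $s>2$, regard $\alpha$ and $\beta$ as functions of $\omega$. On compact sets of levels with $(u-\frac12)\beta'(u)<0$, they are estimated at the rate $(\log n/n)^{2s/(s+2)}$. The estimator does not need to know where crossing occurs, and no stationarity or mixing condition is used. A parallel result holds in the linear model under nondegeneracy conditions.

Thirdly, we prove lower bounds. The exponent $2s/(s+2)$ is optimal in the two settings of Theorem 4.2(i). Inside a non-crossing range of model (1.1) on which $(\alpha,\beta)$ varies, and given second moments, no estimator improves on $n^{-1/2}$.

To our knowledge these rates are new. Several ingredients are borrowed.

- Chernozhukov et al. (2010) computed the distribution of a non-monotone function of a uniform variable, and its derivative at regular values.
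- Fast estimation from singularities of a density goes back to Ibragimov and Has'minskii (1981). Our exponent is that of boundary regression with sharpness $1/2$ (Hall and Van Keilegom, 2009; Jirak et al., 2014). Here the singularity is generated by smooth coefficients. In (1.1) it lies inside the support and depends on the infinite past.
- The criterion follows the multiscale confidence sets of Dümbgen and Spokoiny (2001) and Davies et al. (2009), with code-length penalties as in Barron and Cover (1991).

Section 2 describes the models. Section 3 introduces the estimator and gives its $\sqrt n$-consistency. Section 4 gives the faster rates and the lower bounds, and Section 5 concludes. All proofs are in the Appendix.

Throughout, primes denote derivatives, $|\cdot|$ is the Euclidean norm, and Leb is Lebesgue measure. The space $C^s$ consists of functions whose derivative of order $\lceil s\rceil-1$ is Hölder continuous with exponent $s-\lceil s\rceil+1$. Outer probability is understood where needed.

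## 2 Random-coefficient quantile models

### 2.1 Motivation

Let $\{\mathcal F_t\}$ be a filtration. Let $U_t$ be standard uniform, $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. Let the state $X_t\in\mathcal X$ be $\mathcal F_{t-1}$-measurable. We consider
$$y_t=q(X_t,\theta(U_t)),\qquad t=1,\dots,n,$$
where $q$ is known and $\theta=(\theta_0,\dots,\theta_d)$ is an unknown curve. Write
$$f_{x,\theta}(u)=q(x,\theta(u)),\qquad F_\theta(y\mid x)=\mathrm{Leb}\{u:f_{x,\theta}(u)\le y\}.$$
Then $F_\theta(\cdot\mid X_t)$ is the conditional distribution function of $y_t$. Denote its quantile function by $Q_\theta(\cdot\mid X_t)$.

Suppose $f_{x,\theta}$ has a nondegenerate critical point, which we call a *fold*. An interval of length $\delta$ around the critical value then has probability of order $\sqrt\delta$ instead of $\delta$. Responses accumulate near critical values, and this reveals the position of the curve.

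### 2.2 The two models

**Model G (quantile GARCH).** Fix $0<\bar\beta<\rho<1$. Let $\mathcal X$ be the set of nonnegative sequences with finite norm $\|x\|=\sum_j\rho^{j-1}|x_j|$. Put $d=2$ and
$$X_t=(|y_{t-1}|,|y_{t-2}|,\dots),\qquad S_x(z)=\sum_{j\ge1}z^{j-1}x_j,\qquad q(x,b)=b_0+b_1S_x(b_2).$$
With $\theta=(\omega,\alpha,\beta)$ this is (1.1). The values $y_t$, $t\le0$, are unobserved.

**Assumption 1.** The curve $\theta$ is $C^1$ on $(0,1)$. The function $\omega$ maps onto $\mathbb R$, with $\omega'>0$ and $\omega(\frac12)=0$. The function $\alpha$ is nondecreasing and vanishes exactly at $\frac12$. Finally, $0\le\beta\le\bar\beta$.

**Assumption 2.** $\sup_{t\in\mathbb Z}E|y_t|^a\le B$ for some fixed $a\in(0,1]$ and $B<\infty$.

Zhu et al. (2023, Theorem 2.1) give a stationary solution with $E|y_t|^a<\infty$ whenever $E|\omega(U_t)|^a<\infty$ and $\sum_jE|\alpha(U_t)\beta(U_t)^{j-1}|^a<1$. Assumption 1 implies, for every $x\in\mathcal X$,
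$$f_{x,\theta}(u)\ge\omega(u)\ \text{ for }u\ge\tfrac12,\qquad f_{x,\theta}(u)\le\omega(u)\ \text{ for }u\le\tfrac12. \tag{2.1}$$

**Model L (linear).** Here $\mathcal X=\mathbb R^d$, the state is observed, and $q(x,b)=b_0+\sum_{j=1}^db_jx_j$.

**Assumption 3.** (i) The curve $\theta\in C^1[0,1]$ is injective, and $\theta'$ never vanishes. (ii) The process $\{(X_t,U_t)\}$ is stationary and ergodic, and $\mathcal F_t$ is generated by $\{(X_{i+1},U_i):i\le t\}$. For some $m$, $X_t$ has a conditional Lebesgue density $p_t$ given $\mathcal F_{t-m}$.

Part (ii) covers *i.i.d. regressors*, by which we mean an i.i.d. sequence that has a density and is independent of $\{U_t\}$. It also covers a stationary ergodic QAR($d$) process in which $y_t$ has a density given the past.

**Proposition 2.1.** *Consider a stationary Model G under Assumptions 1 and 2.*

*(i) If $(u-\frac12)\beta'(u)\ge0$ for all $u$, then every $f_{x,\theta}$ is increasing. If $(u_0-\frac12)\beta'(u_0)<0$ for some $u_0$, then $f'_{X_t,\theta}(u_0)<0$ with positive probability.*

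*(ii) In the second case, suppose $F_\theta(\cdot\mid X_t)$ is almost surely continuous. For any positive integrable weight $w(X_t)$, the population QR equation*
$$E\big[w(X_t)\{I(y_t\le q(X_t,\theta(\tau)))-\tau\}\big]=0$$
*fails for a set of levels $\tau$ of positive measure.*

Thus no choice of positive self-weights makes QR target the whole curve.

## 3 Multiscale minimum distance estimation

### 3.1 The estimator

**Assumption 4.** The curve $\theta$ belongs to a known class $\mathcal C$. In Model G, $\mathcal C$ consists of curves satisfying Assumption 1 and is compact for locally uniform $C^1$ convergence. In Model L, $\mathcal C$ consists of curves satisfying Assumption 3(i), is compact in $C^1[0,1]$, and never contains both a curve $\vartheta$ and its reversal $\vartheta(1-\cdot)$.

The last condition only fixes an orientation, since a curve and its reversal generate the same law.

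In Model G, put $X_t^\xi=(|y_{t-1}|,\dots,|y_1|,\xi_1,\xi_2,\dots)$ for $\xi\in\mathcal X$, and $\tilde X_t=X_t^0$. The true state corresponds to $\xi=X_1$. In Model L, put $X_t^\xi=\tilde X_t=X_t$. Sums over $t$ run over $\sqrt n<t\le n$.

A *test ball* is an open ball in $\mathcal X$ with rational radius and a finitely supported rational center. For a test ball $A$ we use two kinds of subsets of $\mathcal X\times\mathbb R$:
$$E(A;b,\bar b)=\{x\in A,\ q(x,b)<y\le q(x,\bar b)\},$$
$$E(A;p,\delta)=\{x\in A,\ |y-q(x,p(v))|\le\delta\text{ for some }v\in[-1,1]\text{ with }\partial_vq(x,p(v))=0\}.$$
Here $p$ is a polynomial curve in $\mathbb R^{d+1}$. The number $\delta$, the entries of $b$ and $\bar b$, and the coefficients of $p$ are dyadic rationals, except that $b_0=-\infty$ is allowed. In Model G the last coordinates of $b$, $\bar b$ and $p(v)$ must lie in $(-\rho,\rho)$. Sets of the first kind are strips, and sets of the second kind surround critical values.

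Give these countably many sets weights $z(E)\ge0$ with $\sum_Ee^{-z(E)}\le1$ and
$$z(E)\le C(k+1)\quad\text{if the dyadic numbers defining $E$ are multiples of }2^{-k}. \tag{3.1}$$
The constant may depend on $A$, on the degree of $p$, and on a bound for those numbers. The length of a prefix-free binary description of $E$ has these properties.

The observed and predicted counts are
$$N(E)=\sum_tI\{(\tilde X_t,y_t)\in E\},\qquad \mu_{\vartheta,\xi}(E)=\sum_t\mathrm{Leb}\{u:(\tilde X_t,f_{X_t^\xi,\vartheta}(u))\in E\}.$$
For $n\ge16$ let $\lambda_j=2^j/\sqrt n$, where $j\ge1$ is restricted by $\lambda_j\le\frac12$. Define
$$R_n(\vartheta,\xi)=\sup_{E,j}\Big\{\lambda_j|N(E)-\mu_{\vartheta,\xi}(E)|-\lambda_j^2\mu_{\vartheta,\xi}(E)-z(E)-j\Big\},$$
$$R_n(\vartheta)=\inf_{\|\xi\|\le n}R_n(\vartheta,\xi),\qquad \mathcal C_n(r)=\{\vartheta\in\mathcal C:R_n(\vartheta)<r\}.$$
The estimator $\hat\theta$ is any member of $\mathcal C$ with $R_n(\hat\theta)<\inf_{\mathcal C}R_n+1$.

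**Proposition 3.1.** *For $n\ge16$ and $r>0$, $P\{R_n(\theta,X_1)\ge r\}\le2e^{-r}$. Hence $\mathcal C_n(r)$ contains $\theta$ with probability at least $1-2e^{-r}-P(\|X_1\|>n)$. The last term is absent in Model L.*

### 3.2 Asymptotic properties

**Theorem 3.1.** *In Model G, let Assumptions 1, 2 and 4 hold. For every compact $J\subset(0,1)$,*
$$\sup_{J}\big\{|\hat\omega-\omega|+|\hat\alpha-\alpha|+|\hat\alpha\hat\beta-\alpha\beta|\big\}=O_p(n^{-1/2}),$$
*uniformly over the processes satisfying these assumptions. In particular, $\sup_J|\hat\theta-\theta|=O_p(n^{-1/2})$ if $\frac12\notin J$.*

**Theorem 3.2.** *In Model L, let Assumptions 3 and 4 hold. Then*
$$\sup_{0\le\tau\le1}|\hat\theta(\tau)-\theta(\tau)|=O_p(n^{-1/2}).$$

Theorem 3.1 exploits calm periods, in which the increasing intercept restores monotonicity on compact sets of levels. Model L need have no such states, so a response may come from several levels. After averaging over the regressors, however, the other levels act on the estimation error through a compact integral operator. The moments of the response control that term.

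**Corollary 3.1.** *Under the assumptions of either theorem, $Q_{\hat\theta}(\tau\mid x)-Q_\theta(\tau\mid x)=O_p(n^{-1/2})$, uniformly for $x$ in bounded sets and $\tau$ in compact subsets of $(0,1)$.*

So value-at-risk remains estimable at the parametric rate under crossing.

## 4 Faster rates under crossing

### 4.1 Upper bounds

A curve consists of a trace in $\mathbb R^{d+1}$ and a parametrization. A smooth change of parametrization of order $n^{-1/2}$ cannot be detected consistently, even if the vectors $\theta(U_t)$ are observed. The trace can be estimated much more accurately.

We describe the trace as a graph. If $\theta_\iota'(u_0)\ne0$, then on a small fixed interval around $u_0$ the other $d$ coordinates are a function $\Gamma_\theta(w)$ of $w=\theta_\iota(u)$. The same is true of all curves that are $C^1$-close to $\theta$. In Model G we take $\iota=0$, so that
$$\Gamma_\theta=(\alpha,\beta)\circ\omega^{-1}$$
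is defined on all of $\mathbb R$. In Model L we take $\iota\ge1$.

**Assumption 5.** The class $\mathcal C$ is bounded in $C^s(V)$ for some $s>2$ and some open interval $V\subset(0,1)$.

**Theorem 4.1.** *Let Assumptions 4 and 5 hold, and put $r_n=(\log n/n)^{2s/(s+2)}$.*

*(i) In Model G under Assumptions 1 and 2, suppose $(u-\frac12)\beta'(u)<0$ on a compact set $J\subset V$. Then*
$$\sup_{w\in\omega(J)}|\Gamma_{\hat\theta}(w)-\Gamma_\theta(w)|=O_p(r_n).$$
*The bound is uniform as $\theta$ ranges over any compact subset of $\mathcal C$ whose members satisfy this sign condition.*

*(ii) In Model L under Assumption 3, suppose $P(p_t\ge c\text{ a.e. on }O)>0$ for some $c>0$ and some open set $O$. Let $u_0\in V$ satisfy the following conditions:*

- *(a) $f'_{x,\theta}(u_0)=0$ for some $x\in O$;*
- *(b) $\theta''(u_0)$ is not a multiple of $\theta'(u_0)$;*
- *(c) $\theta(u)-\theta(u_0)$ is not a multiple of $\theta'(u_0)$ for any $u\ne u_0$.*

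*Then $\sup|\Gamma_{\hat\theta}-\Gamma_\theta|=O_p(r_n)$ on a neighborhood of $\theta_\iota(u_0)$, where $\Gamma_{\hat\theta}$ is defined with probability tending to one. For i.i.d. regressors with a fixed law, the bound is uniform over a neighborhood of $\theta$ in $\mathcal C$.*

Condition (a) says that crossing occurs at level $u_0$, and it implies $\theta'_\iota(u_0)\ne0$ for some $\iota\ge1$. Condition (b) says that the curvature is nonzero. Condition (c) says that the tangent line does not meet the arc again. In Model G their analogues follow from the sign condition.

Since $1<2s/(s+2)<2$, we have $r_n=o(n^{-1})$. To first order, therefore, the error $\hat\theta(\tau)-\theta(\tau)$ at these levels points along the tangent $\theta'(\tau)$.

### 4.2 Lower bounds

Fix a curve $\theta^0$ that satisfies Assumption 1 or 3(i) and is $C^s$ near $u_0\in(0,1)$, with $s>2$. Put $w_0=\theta^0_\iota(u_0)$. For small $\eta>0$, let $\mathcal C^0$ consist of the curves obtained by adding to the intercept of $\theta^0$ a function supported in $[u_0-\eta,u_0+\eta]$ with $C^s$ norm at most $\eta$.

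In Model G we write $\theta^0=(\omega,\alpha,\beta)$, take $u_0\ne\frac12$, start the recursion at zero, and assume $\sup_tEy_t^2<\infty$ under $\theta^0$. A perturbed intercept is at most $2|\omega|$ in modulus, so the perturbed path is at most $2|y_t|$ in modulus. Assumption 2 therefore holds throughout $\mathcal C^0$.

Call $\varepsilon_n$ a *lower rate* if, for some $c>0$,
$$\liminf_{n\to\infty}\ \inf_{\hat\Gamma}\ \sup_{\theta\in\mathcal C^0}P_\theta\{|\hat\Gamma-\Gamma_\theta(w_0)|\ge c\varepsilon_n\}\ge\tfrac14,$$
where the infimum is over all estimators.

**Theorem 4.2.** *(i) The sequence $n^{-2s/(s+2)}$ is a lower rate in each of the following cases.*

- *Model L, with $\theta^{0\prime}_\iota(u_0)\neq0$ and i.i.d. regressors having bounded support and bounded density.*
- *Model G, with $u_0>\frac12$, $\beta'(u_0)<0$ and $\alpha$ constant near $u_0$, provided that for some $u_1\in(\frac12,u_0)$,*
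$$(u-\tfrac12)\beta'(u)\ge0\ \text{ on }(0,u_1],\qquad \omega'(u_0)<\alpha(u_0)|\beta'(u_0)|\,\omega(u_1). \tag{4.1}$$

*(ii) In Model G, if $(u-\frac12)\beta'(u)\ge0$ near $u_0$ and $(\alpha',\beta')(u_0)\ne0$, then $n^{-1/2}$ is a lower rate.*

**Remark 4.1 (An example).** Let $\omega$ be the standard normal quantile function. Let $\alpha$ be smooth, constant near $u_0$, and bounded in modulus by $(1-\bar\beta)/2$. Let $\beta$ be smooth, constant on $(0,u_1]$, and sufficiently steeply decreasing at $u_0$. Then (4.1) holds and $Ey_t^2\le4$. On the resulting class $\mathcal C^0$, Theorems 4.1 and 4.2 determine the minimax rate up to a logarithmic factor.

## 5 Conclusion and discussion

In the models studied here, monotonicity is needed to read $\theta(\tau)$ as a quantile coefficient, but it is not needed for $\sqrt n$ estimation. In the smooth quantile GARCH model, the trace of the coefficient curve can be estimated faster than $1/n$ wherever $(u-\frac12)\beta'(u)<0$.

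Several questions remain. The estimator is defined by a nonconvex search, and we have studied neither its computation nor its finite-sample accuracy. We give confidence sets but no limit distribution. We have not determined whether the logarithm in Theorem 4.1 is necessary, or what the rate is for $s\le2$. Finally, the fast rate relies on the latent variable being exactly scalar, since additional noise would smooth the folds.

## References

Ando, T., Hoshino, T. and Tsay, R. (2026). Quantile vector autoregression without crossing. arXiv:2601.04663.

Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37:1034–1054.

Beran, R. and Hall, P. (1992). Estimating coefficient distributions in random coefficient regressions. *The Annals of Statistics*, 20:1970–1984.

Beran, R. and Millar, P. W. (1994). Minimum distance estimation in random coefficient regression models. *The Annals of Statistics*, 22:1976–1992.

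Bollerslev, T. (1986). Generalized autoregressive conditional heteroskedasticity. *Journal of Econometrics*, 31:307–327.

Chernozhukov, V., Fernández-Val, I. and Galichon, A. (2010). Quantile and probability curves without crossing. *Econometrica*, 78:1093–1125.

Davies, P. L., Kovac, A. and Meise, M. (2009). Nonparametric regression, confidence regions and regularization. *The Annals of Statistics*, 37:2597–2625.

Dümbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *The Annals of Statistics*, 29:124–152.

Engle, R. F. (1982). Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. *Econometrica*, 50:987–1007.

Escanciano, J. C. (2023). Irregular identification of structural models with nonparametric unobserved heterogeneity. *Journal of Econometrics*, 234:106–127.

Fan, J. and Fan, Y. (2006). Comment on "Quantile autoregression". *Journal of the American Statistical Association*, 101:991–994.

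Hall, P. and Van Keilegom, I. (2009). Nonparametric "regression" when errors are positioned at end-points. *Bernoulli*, 15:614–633.

Holzmann, H. and Meister, A. (2020). Rate-optimal nonparametric estimation for random coefficient regression models. *Bernoulli*, 26:2790–2814.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

Jirak, M., Meister, A. and Reiß, M. (2014). Adaptive function estimation in nonparametric regression with one-sided errors. *The Annals of Statistics*, 42:1970–2002.

Koenker, R. and Xiao, Z. (2006). Quantile autoregression. *Journal of the American Statistical Association*, 101:980–990.

Phillips, P. C. B. (2015). Pitfalls and possibilities in predictive regression. *Journal of Financial Econometrics*, 13:521–555.

Whitney, H. (1934). Analytic extensions of differentiable functions defined in closed sets. *Transactions of the American Mathematical Society*, 36:63–89.

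Zhu, Q., Tan, S., Zheng, Y. and Li, G. (2023). Quantile autoregressive conditional heteroscedasticity. arXiv:2306.08794.

## Appendix: Technical proofs

Sections A.1–A.4 prove the results of the main text, using five lemmas that are proved in Section A.5. The positive constants $c$ and $C$ may change from line to line. We use two classical facts.

**(T)** If $\Psi(x,u)$ is $C^1$ on an open subset of $\mathbb R^k\times\mathbb R$ and has nonzero $x$-gradient at every zero, then for almost every $x$ all zeros of $\Psi(x,\cdot)$ are simple. This is Sard's theorem for the projection of the zero set onto $\mathbb R^k$.

**(W)** Let a function $\phi$ and a vector field $v$ be continuous on a compact subset of $\mathbb R^k$. If $\phi(b)-\phi(\bar b)-v(\bar b)\cdot(b-\bar b)=o(|b-\bar b|)$ uniformly on that set, then $\phi$ has a $C^1$ extension whose gradient equals $v$ there (Whitney, 1934).

### A.1 Proofs of Propositions 2.1 and 3.1

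*Proof of Proposition 2.1.* We have $f'_{x,\theta}=\omega'+\alpha'S_x(\beta)+\alpha\beta'S_x'(\beta)$, which is at least $\omega'$ wherever $\alpha\beta'\ge0$.

If $\alpha\beta'<0$ at $u_0$, then $\beta(u_0)>0$. The coefficient of $x_j$ in $f'_{x,\theta}(u_0)$ is
$$\beta^{j-2}\{\alpha'\beta+(j-1)\alpha\beta'\}, \tag{A.1}$$
which is negative for large $j$. So $\{x:f'_{x,\theta}(u_0)<0\}$ is open and nonempty. It has positive probability by the minorization in the proof of Lemma A.1.

For (ii), put $\Psi_x(\tau)=F_\theta(f_{x,\theta}(\tau)\mid x)$. The left side of the QR equation is $D(\tau)=E[w(X_t)\{\Psi_{X_t}(\tau)-\tau\}]$. When $F_\theta(\cdot\mid x)$ is continuous, $\Psi_x(U_t)$ is uniform, and so
$$\int_0^1\tau\{\Psi_x(\tau)-\tau\}\,d\tau=-\frac12\int_0^1\{\Psi_x(\tau)-\tau\}^2d\tau .$$
If $f'_{x,\theta}(u_0)<0$, then $\Psi_x$ is nonincreasing near $u_0$, and the right side is negative. Hence $\int\tau D(\tau)\,d\tau<0$. ∎

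*Proof of Proposition 3.1.* An indicator $I$ with conditional mean $\pi$ satisfies $E\exp\{\pm\lambda(I-\pi)-\lambda^2\pi\}\le1$ conditionally, for $0<\lambda\le1$. Multiply over $t$ and apply Markov's inequality. For each $E$, $j$ and sign, the probability of reaching the threshold is at most $e^{-z(E)-j-r}$. Summing proves the claim. ∎

**Conventions for the upper bounds.** Fix a large $r$ and work on the event $\{R_n(\theta,X_1)<r,\ \|X_1\|\le n\}$. There $\hat\theta\in\mathcal C_n(r+1)$. We prove the bounds simultaneously for all $\vartheta\in\mathcal C_n(r+1)$, so they also apply to the confidence sets.

Choose $\|\xi\|\le n$ with $R_n(\vartheta,\xi)<r+1$. Write $\mu=\mu_{\theta,X_1}$ and $\tilde\mu=\mu_{\vartheta,\xi}$. The triangle inequality gives $|\tilde\mu-\mu|\le\lambda_j(\mu+\tilde\mu)+2(z+j+r+1)/\lambda_j$. Since $\lambda_j\le\frac12$,
$$|\tilde\mu(E)-\mu(E)|\le4\lambda_j\mu(E)+4\{z(E)+j+r+1\}/\lambda_j . \tag{A.2}$$
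For large $n$ and $t>\sqrt n$, both $X_t$ and $X_t^\xi$ are within $n^{-3}$ of $\tilde X_t$.

"With high probability" means that the limiting failure probability can be made arbitrarily small by the choice of constants. For uniform statements we fix $\theta^0\in\mathcal C$ and take $\theta$ and $\vartheta$ in a small neighborhood $\mathcal N$ of $\theta^0$. Lemma A.2 permits this, and compactness completes the argument.

### A.2 Proofs of Theorems 3.1–3.2 and Corollary 3.1

*Proof of Theorem 3.1.* Write $\vartheta=(\tilde\omega,\tilde\alpha,\tilde\beta)$. For $\tau\in J$, put
$$h=(\tilde\omega-\omega,\ \tilde\alpha-\alpha,\ \tilde\alpha\tilde\beta-\alpha\beta)(\tau),\qquad e(x)=f_{x,\vartheta}(\tau)-f_{x,\theta}(\tau).$$
Since $|\tilde\alpha||\tilde\beta-\beta|\le2|h|$, we have $|\tilde\alpha\tilde\beta^{j-1}-\alpha\beta^{j-1}|\le C\rho^{j-1}|h|$. Hence
$$|e(x)-e(\bar x)|\le C\|x-\bar x\|\,|h|. \tag{A.3}$$

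Take a compact interval $J_1\subset(0,1)$ with $J\cup\{\frac12\}$ in its interior. Let $\|x\|\le3\eta$, with $\eta$ and $\mathcal N$ small. For curves in $\mathcal N$, the derivative of $f$ lies in $[c,C]$ on $J_1$. By (2.1), levels outside $J_1$ produce no responses near $f_{x,\theta}(J)$. Near that set, the distribution function is therefore the inverse of $f$ restricted to $J_1$. The mean value theorem gives, for $\|\tilde X_t\|\le2\eta$ and $y=f_{\tilde X_t,\theta}(\tau)$,
$$F_\vartheta(y\mid X_t^\xi)-F_\theta(y\mid X_t)=-\kappa_te(\tilde X_t)+O(n^{-3}),\qquad c\le\kappa_t\le C.$$

At the states $0$, $(\eta,0,\dots)$ and $(0,\eta,0,\dots)$, the function $e$ equals $h_1$, $h_1+\eta h_2$ and $h_1+\eta h_3$. One of these has modulus at least $c|h|$. By (A.3), on a small fixed test ball around that state, $e$ keeps its sign and has modulus at least $c|h|/2$. Lemmas A.1(i) and A.3(i) now give $cn|h|\le C\sqrt n$, uniformly in $\tau\in J$. ∎

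*Proof of Theorem 3.2.* Put $h=\vartheta-\theta$, $H=\sup|h|$ and $f_x=f_{x,\theta}$. By Lemma A.2, $h$ tends to zero in $C^1$, in probability. We may assume $H\ge n^{-1/2}$ and $\sup|h'|\le1$.

*Step 1: integrals of $h$.* Consider the polynomial $P_k(x)=\int(f_{x,\vartheta}^k-f_x^k)\,du$. Its coefficients are fixed nonzero multiples of the differences between the mixed moments of order $k$ of $\vartheta(U_t)$ and $\theta(U_t)$. By Lemma A.3(ii), $|\sum_tI_A(X_t)P_k(X_t)|\le C\sqrt n$ for each test ball $A$.

Since $X_t$ has a density, the functionals $P\mapsto E[I_A(X_t)P(X_t)]$ separate the polynomials of degree at most $k$. Finitely many of them suffice, and their sample versions converge by the ergodic theorem. The coefficients of $P_k$ are thus at most $Cn^{-1/2}$ in modulus. For each polynomial $\pi$ on $\mathbb R^{d+1}$, Taylor's formula then gives
$$\Big|\int\nabla\pi(\theta(u))\cdot h(u)\,du\Big|\le C_\pi(n^{-1/2}+H^2).$$

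The fields $\nabla\pi\circ\theta$ are dense in $L^1([0,1];\mathbb R^{d+1})$. To see this, let $v$ be continuous and put $\phi(\theta(u))=\int_0^uv\cdot\theta'$. Assumption 3(i) gives $|\theta(u)-\theta(\bar u)|\ge c|u-\bar u|$, so (W) applies. The extension can be approximated in $C^1$ on compact sets by polynomials.

Using a finite net, we obtain for every compact $\mathcal K\subset L^1$ and every $\epsilon>0$, with high probability,
$$\sup_{v\in\mathcal K}\Big|\int v\cdot h\Big|\le C_\epsilon(n^{-1/2}+H^2)+\epsilon H. \tag{A.4}$$

*Step 2: linearization.* Fix $\tau_0\in[0,1]$. By injectivity, the affine function $x\mapsto f_x(u)-f_x(\tau_0)$ is not identically zero when $u\ne\tau_0$. Its gradient is therefore nonzero wherever it vanishes. Also $x\mapsto f_x'(\tau_0)$ is not identically zero.

By (T), for almost every $x$, all solutions of $f_x(u)=f_x(\tau_0)$ are simple, and those other than $\tau_0$ are interior. They are then finite in number. The support of $X_t$ has positive measure, so it contains $d+1$ affinely independent points of this kind.

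Take a small test ball $A$ around one of these points, and a small closed neighborhood $J_0$ of $\tau_0$ in $[0,1]$. For $x\in A$ and $\tau\in J_0$, the solutions of $f_x(u)=f_x(\tau)$ are $\tau$ and finitely many $C^1$ functions $u_i(x,\tau)$. Each $u_i$ has a partial derivative in $x$ that is bounded away from zero.

Suppose also that $C_0H\le\tau\le1-C_0H$, with $C_0$ large. When $\theta$ is replaced by $\vartheta$, each solution $u$ stays in $[0,1]$. By the mean value theorem it moves by $-q(x,h(u))/f_x'(u)+o(H)$. Hence, uniformly,
$$F_\theta(f_x(\tau)\mid x)-F_\vartheta(f_x(\tau)\mid x)=\frac{q(x,h(\tau))}{|f_x'(\tau)|}+\sum_i\frac{q(x,h(u_i))}{|f_x'(u_i)|}+o(H). \tag{A.5}$$
Both distribution functions are Lipschitz near $f_x(\tau)$. By Lemma A.3(i), the sum of the left side over the states $X_t\in A$ is at most $C\sqrt n$ in modulus.

*Step 3: the other solutions.* The function $g=h/H$ is bounded by one and is $\sqrt n$-Lipschitz. As $g$ ranges over all such functions and $\tau$ over $J_0$, the functions
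$$\chi(x)=I_A(x)\,q\big(x,g(u_i(x,\tau))\big)\big/|f_x'(u_i(x,\tau))|$$
form a bounded class. It has a sup-norm $\epsilon$-net of size at most $\exp(C_\epsilon\sqrt n)$.

Azuma's inequality, applied on each residue class modulo $m$, shows that $n^{-1}\sum_t\{\chi(X_t)-\int\chi p_t\}\to0$ in probability, uniformly over this class. By the ergodic theorem and Scheffé's lemma, $n^{-1}\sum_tp_t$ converges in $L^1$ to the density $\bar p$ of $X_t$. Thus $n^{-1}\sum_t\chi(X_t)=\int\chi\bar p+o_p(1)$ uniformly.

Now replace one coordinate of $x$ by $u_i(x,\tau)$ as a variable of integration. This gives $\int\chi\bar p=\int v_\tau\cdot g\,du$, with $v_\tau\in L^1$ independent of $g$. If $\bar pI_A$ is replaced by a continuous function with compact support in $A$, then $v_\tau(u)$ becomes jointly continuous. The resulting change in $v_\tau$, measured in $L^1$, is at most a constant times the $L^1$ error of the replacement. So $\tau\mapsto v_\tau$ is continuous into $L^1$, and (A.4) applies to $\{v_\tau:\tau\in J_0\}$.

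*Step 4: conclusion.* Sum the first term on the right of (A.5) over $X_t\in A$ and divide by $n$. The result is $\kappa\,q(\bar x,h(\tau))$, where $\kappa\ge c$ and $\bar x\in A$ is a weighted mean. If the $d+1$ balls are small, the corresponding vectors $(1,\bar x)$ form a uniformly well-conditioned basis. Therefore
$$|h(\tau)|\le C_\epsilon(n^{-1/2}+H^2)+\{C\epsilon+o_p(1)\}H,$$
with $C$ independent of $\epsilon$.

Finitely many sets $J_0$ cover $[0,1]$. Including the two omitted end intervals adds at most $C_0H\sup|h'|=o_p(H)$. Take the supremum over $\tau$, choose $\epsilon$ small, and absorb the terms in $H$. ∎

*Proof of Corollary 3.1.* The quantiles of $f(U_t)$ change by at most the sup-norm change in $f$. This settles Model L.

In Model G the quantiles concerned lie in some $(-M,M)$, uniformly over $\mathcal C$. They are unchanged if $f$ is truncated at $\pm M$. By (2.1) and compactness, all the truncated functions agree outside a fixed compact set of levels. On that set, apply Theorem 3.1 and (A.3). ∎

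### A.3 Proof of Theorem 4.1

Fix $\theta^0$ and $u_0$ satisfying the hypotheses of either part, and put $w_0=\theta^0_\iota(u_0)$. It suffices to prove the bound on a neighborhood of $w_0$, uniformly for $\theta$ near $\theta^0$.

Under Assumption 5, $C^1$ convergence in $\mathcal C$ implies $C^2$ convergence near $u_0$. The graphs of curves in $\mathcal N$ are bounded in $C^s$ near $w_0$. Put
$$g_{x,\vartheta}(w)=q\big(x,(w,\Gamma_\vartheta(w))\big),\qquad D=\Gamma_\vartheta-\Gamma_\theta,\qquad \ell=K(\log n/n)^{2/(s+2)},$$
where $w$ occupies coordinate $\iota$. The constant $K\ge1$ is chosen last.

*Step 1: localization.* Take $x^i$ and $\nu^i$, $1\le i\le d$, from Lemma A.4. Choose $\gamma>0$ such that $\max_i|\nu^i\cdot v|\ge4\gamma|v|$ for all $v$. Choose a small closed interval $W$ centered at $w_0$, and then small test balls $A_i\ni x^i$ and a small $\mathcal N$. The following then hold for $x$ in a slight enlargement of $A_i$ and for curves in $\mathcal N$.

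- **(F1)** We have $\kappa\le|g''_{x,\vartheta}|\le C$ on $W$, with $\kappa>0$. There is a critical point $w^*(x,\vartheta)$ in the middle half of $W$. Denote the critical value by $y^*(x,\vartheta)$.
- **(F2)** The levels outside the arc over $W$ contribute a bounded density to $F_\vartheta(\cdot\mid x)$ within a fixed distance of $y^*(x,\theta)$.
- **(F3)** We have $|g_{x,\vartheta}(w)-g_{x,\theta}(w)-\nu^i\cdot D(w)|\le\gamma|D(w)|$ on $W$.

Properties (F1) and (F3) follow from continuity. For (F2), note that the other solutions of $f_{x^i,\theta^0}(u)=f_{x^i,\theta^0}(u_0)$ are simple and finite in number. Near each of them $|f'|$ stays bounded below, and elsewhere $f$ stays away from the critical value. In Model G, (2.1) handles the levels near 0 and 1.

The coordinate $w$ has a density bounded above and below along the arc. By (F1), $|g'|\ge c\sqrt\Delta$ wherever $|g-y^*|\ge\Delta$. So for small $\delta$ and $0<\Delta\le1$,
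$$P_\theta\{|y-y^*(x,\theta)|\le\delta/4\mid x\}\ge c\sqrt\delta,\qquad P_\vartheta\{y\in\mathcal I\mid x\}\le C\delta/\sqrt\Delta. \tag{A.6}$$
Here $\mathcal I$ is any interval of length $4\delta$, within the range of (F2), at distance at least $\Delta$ from $y^*(x,\vartheta)$.

Finally, choose a smaller interval $W'$ centered at $w_0$ and shrink $\mathcal N$, so that Lemma A.1(ii) applies on each $A_i$ to the affine functions $x\mapsto g'_{x,\theta}(w)$, $w\in W'$. With high probability,
$$\#\{t:\tilde X_t\in A_i,\ |g'_{\tilde X_t,\theta}(w)|\le\kappa\ell/2\}\ge cn\ell\qquad\text{for all $i$ and all }w\in W'\cap\ell\mathbb Z. \tag{A.7}$$

*Step 2: a displaced trace has displaced critical values.* Suppose $|D(w_1)|\ge(M\ell)^s$ at a point $w_1$ in the middle half of $W'$, where $M$ is a large constant. Let $w_2$ maximize $|D(w)|^{1/s}-|w-w_1|$ over $W$, and put $\sigma=|D(w_2)|^{1/s}$. Then
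$$\sigma\ge M\ell+|w_2-w_1|,\qquad |D(w)|^{1/s}\le\sigma+|w-w_2|\quad\text{on }W.$$
By shrinking $\mathcal N$ we can make $\sigma$ as small as we wish.

On $|w-w_2|\le\sigma$ we have $|D|\le(2\sigma)^s$. The Taylor polynomial of $D$ at $w_2$, of degree $\lceil s\rceil-1$, approximates $D$ there within $C\sigma^s$. Its derivative approximates $D'$ within $C\sigma^{s-1}$. By the equivalence of norms on polynomials of fixed degree, $|D'|\le C\sigma^{s-1}$ on this interval. In particular,
$$|D(w)-D(w_2)|\le C\sigma^s/M\qquad\text{for }|w-w_2|\le3\ell.$$

Choose $i$ with $|\nu^i\cdot D(w_2)|\ge4\gamma\sigma^s$. For large $M$, $x\in A_i$ and $|w-w_2|\le3\ell$, these bounds and (F3) give
$$|g_{x,\vartheta}(w)-g_{x,\theta}(w)|\ge2\gamma\sigma^s,\qquad |g'_{x,\vartheta}(w)-g'_{x,\theta}(w)|\le C\sigma^{s-1}.$$
By (F1), $|g_{x,\vartheta}(w)-y^*(x,\vartheta)|\le g'_{x,\vartheta}(w)^2/\kappa$. Apply these inequalities at $w=w^*(x,\theta)$. Since $s>2$ and $\sigma$ is small,
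$$|y^*(x,\vartheta)-y^*(x,\theta)|\ge2\gamma\sigma^s-C\sigma^{2s-2}\ge\gamma(M\ell)^s\qquad\text{if }|w^*(x,\theta)-w_2|\le3\ell. \tag{A.8}$$

*Step 3: a set that detects the displacement.* Let $w_3\in W'\cap\ell\mathbb Z$ be nearest to $w_2$. Take the Taylor polynomial of degree $\lceil s\rceil-1$ of $v\mapsto(w_3+\ell v,\Gamma_\theta(w_3+\ell v))$ at zero. Round its coefficients to multiples of $2^{-\lceil3\log_2n\rceil}$, and call the result $p$.

Since $\ell^s\ge n^{-2}$, the difference $q(x,p(v))-g_{x,\theta}(w_3+\ell v)$ and its $v$-derivative are $O(\ell^s)$, uniformly on $A_i\times[-1,1]$.

Let $v\in[-1,1]$ be a critical point of $q(x,p(\cdot))$. Then $g'_{x,\theta}(w_3+\ell v)=O(\ell^{s-1})=o(\ell)$. By (F1), for large $n$,
$$|w^*(x,\theta)-w_2|\le3\ell,\qquad |q(x,p(v))-y^*(x,\theta)|\le C_1\ell^s.$$
Let $\delta\in[2C_1\ell^s,4C_1\ell^s]$ be a power of two, and put $E=E(A_i;p,\delta)$. If the section of $E$ at $x$ is nonempty, it contains $[y^*-\delta/2,y^*+\delta/2]$ and lies in $[y^*-2\delta,y^*+2\delta]$, where $y^*=y^*(x,\theta)$. Moreover, (A.8) then applies to $x$.

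If $x\in A_i$ and $|g'_{x,\theta}(w_3)|\le\kappa\ell/2$, then $\partial_vq(x,p(v))$ has opposite signs at $v=\pm1$, because $\ell^s=o(\ell^2)$. The section at such an $x$ is nonempty. By (A.7), the number $N_0$ of times $t$ with a nonempty section at $\tilde X_t$ is at least $cn\ell$.

*Step 4: counting.* Replacing $\tilde X_t$ by $X_t$ or $X_t^\xi$ moves critical values by $O(n^{-3})=o(\delta)$. Apply (A.6) with $\Delta=\gamma(M\ell)^s/2$. For large $M$ this gives
$$\mu(E)\ge cN_0\sqrt\delta,\qquad \tilde\mu(E)\le CM^{-s/2}N_0\sqrt\delta.$$
Fix $M$ so that $\tilde\mu(E)\le\mu(E)/4$.

By (3.1), $z(E)\le C\log n$. Use (A.2) with $\lambda_j\in(\frac1{16},\frac18]$. It gives $\frac34\mu(E)\le\frac12\mu(E)+C\log n$, so $\mu(E)\le C\log n$. On the other hand,
$$\mu(E)\ge cn\ell^{1+s/2}=cK^{1+s/2}\log n.$$
For large $n$ the constants do not depend on $K$, so a large $K$ gives a contradiction. Hence $|D|<(M\ell)^s=(MK)^sr_n$ on the middle half of $W'$. ∎

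### A.4 Proof of Theorem 4.2

Let $\psi$ be smooth and supported in $[-1,1]$, with $0\le\psi\le\psi(0)=1$ and $|\psi'|\le2$. Obtain $\theta^1$ by adding $\delta\psi((u-u_0)/\ell)$ to the intercept of $\theta^0$. If $\ell\le\eta$ and $\delta\le c_0\ell^s$ with $c_0$ small, then $\theta^1\in\mathcal C^0$.

In both parts $\delta=o(\ell)$, and $|\Gamma_{\theta^1}(w_0)-\Gamma_{\theta^0}(w_0)|\ge c\delta$. This is immediate in Model L. In Model G, the level at which the intercept equals $w_0$ moves by an amount of exact order $\delta$, and $(\alpha',\beta')(u_0)\ne0$.

By the two-point method, it suffices to make the total variation distance between the two laws of the data at most $\frac12$.

(i) Take $\delta=c_0\ell^s$ and $\ell=c_1n^{-2/(s+2)}$. Change the transition kernels one time at a time. This bounds the distance by the sum over $1\le t\le n$ of the expected one-step distances under $\theta^0$.

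Put $Z=f'_{X_t,\theta^0}(u)$, and let $K_t\ge1$ bound $|f''_{X_t,\theta^0}|$ near $u_0$. We claim that, uniformly in $t$ and $|u-u_0|\le\ell$,
$$E\min\Big\{1,\frac{K_t\delta}{Z^2}+\frac{\delta}{\ell|Z|}\Big\}\le C\sqrt\delta. \tag{A.9}$$
Lemma A.5 then bounds the distance by $Cn\ell\sqrt\delta$, which is at most $\frac12$ for small $c_1$.

If $Z$ has a bounded density or subdensity given $K_t$, direct integration bounds its contribution to (A.9) by
$$C\sqrt\delta\,E\sqrt{K_t}+C(\delta/\ell)\log(\ell/\delta).$$
The second term is $o(\sqrt\delta)$, because $s>2$. In Model L, $K_t$ can be taken constant and $Z$ has a bounded density, so (A.9) follows.

In Model G, $\alpha$ is constant near $u_0$. Hence
$$Z=\omega'(u)-\alpha(u)|\beta'(u)|\Big\{|y_{t-2}|+\sum_{j\ge3}(j-1)\beta(u)^{j-2}|y_{t-j}|\Big\},$$
and we may take $K_t=C(1+|y_{t-2}|+\|X_{t-2}\|)$. If $t\le2$, then $Z=\omega'(u)\ge c$. If $|y_{t-2}|\ge\omega(u_1)$, then $Z\le-c$ by (4.1). These cases contribute $O(\delta/\ell)$.

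On the remaining event we may replace $K_t$ by $C(1+\|X_{t-2}\|)$, which is $\mathcal F_{t-3}$-measurable. By (2.1), $U_{t-2}$ then lies in the compact interval $\{u:|\omega(u)|\le\omega(u_1)\}$. On that interval $f'\ge\omega'\ge c$, by (4.1). Given $\mathcal F_{t-3}$, the variable $|y_{t-2}|$ thus has a bounded subdensity on this event, and so does $Z$. This proves (A.9).

(ii) Keep $\ell$ small and fixed, and take $\delta=c_1n^{-1/2}$. Write $f=f_{X_t,\theta^0}$ and $\tilde f=f_{X_t,\theta^1}$. Both have derivative at least $c$ on $[u_0-\ell,u_0+\ell]$. So $T=\tilde f^{-1}\circ f$ is an increasing bijection of this interval, and $|T(u)-u|\le C\delta$. Extend $T$ by the identity.

Then $\tilde f(U_t)=f(T^{-1}(U_t))$, and $T^{-1}(U_t)$ has density $T'$. The one-step Kullback–Leibler divergence is therefore at most
$$\int(T'-1-\log T')\le\int\frac{(T'-1)^2}{T'}=\int_{u_0-\ell}^{u_0+\ell}\frac{\{f'(u)-\tilde f'(T(u))\}^2}{f'(u)\tilde f'(T(u))}\,du\le C\delta^2(1+\|X_t\|)^2.$$
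By the chain rule and the second moment assumption, the total divergence is at most $Cc_1^2$. Pinsker's inequality completes the proof. ∎

### A.5 Lemmas

In Model G, the norm of an affine function $l(x)=l_0+\sum_jl_jx_j$ is $|l_0|+\sup_j\rho^{1-j}|l_j|$. The probability statements below are uniform in $\theta$ for Model G, and for Model L with i.i.d. regressors of a fixed law.

**Lemma A.1.** *Let $A$ be a test ball containing $x^0$.*

*(i) In Model L, suppose $x^0$ is in the support of $X_t$. In both models, with high probability, $\tilde X_t\in A$ for at least $cn$ indices $t$.*

*(ii) Let $l^0$ be an affine function of finite norm with $l^0(x^0)=0$ and $l_j^0\ne0$ for some $j\ge1$. Suppose $x_j^0>0$ in Model G. In Model L suppose $x^0\in O$, with $O$ as in Theorem 4.1. There is $\eta>0$ with the following property. Take any nonrandom $\zeta\in[n^{-1/2},1]$ and at most $n$ nonrandom affine functions $l$ within $\eta$ of $l^0$. With high probability, each set $A_l=\{x\in A:|l(x)|\le\zeta\}$ contains $\tilde X_t$ for at least $cn\zeta$ indices $t$.*

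*Proof.* Consider Model G. By Assumption 2, $E\|X_t\|^a$ is bounded. By Markov's inequality, with high probability $\|X_t\|\le R$ for at least half of the times $t\le n$, if $R$ is large.

Given $R'$, compactness provides $\bar u<1$ with $\omega(\bar u)>R'$ for all curves in $\mathcal C$. By (2.1), the image of $[\frac12,\bar u]$ under $f_{x,\theta}$ contains $[0,R']$. The derivative is bounded on $[\frac12,\bar u]$ when $x$ is bounded. So for bounded states, the conditional law of $|y_t|$ dominates $c\,\mathrm{Leb}$ on $[0,R']$.

Iterating gives a minorization. On $\{\|X_{t-m}\|\le R\}$, the law of $(|y_{t-1}|,\dots,|y_{t-m}|)$ given $\mathcal F_{t-m-1}$ dominates $c\,\mathrm{Leb}$ on $[0,R']^m$. The remaining coordinates of $X_t$ or $\tilde X_t$ contribute at most $\rho^mR$ to the norm.

Take $m$ large, then $R'$ large, and let the first $m$ coordinates be close to those of $x^0$. The state then lies in $A$. For (ii), fix all these coordinates except the $j$th. If $\eta$ is small, $l$ vanishes at a value of the $j$th coordinate close to $x_j^0$. An interval of length $c\zeta$ around that value gives states in $A_l$. Hence
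$$P(\tilde X_t\in A_l\mid\mathcal F_{t-m-1})\ge c\zeta\,I(\|X_{t-m}\|\le R).$$
The same bound holds for $A$ with $\zeta=1$.

Along a residue class modulo $m$, the count $N$ and the sum $\Sigma$ of these conditional probabilities satisfy $E\exp(\Sigma/2-N)\le1$. So $N\ge\Sigma/2-3\log n$, except with probability at most $n^{-3}$. Sum over the classes and take a union bound over $l$.

In Model L, (i) is the ergodic theorem. For (ii), we have $P(X_t\in A_l\mid\mathcal F_{t-m})\ge c\zeta$ whenever $p_t\ge c$ a.e. on $O$. This happens at a positive fraction of times, and the same counting argument applies. ∎

**Lemma A.2.** *For every $r$ and every neighborhood $\mathcal N$ of $\theta^0$ in $\mathcal C$, we have $P\{\mathcal C_n(r)\subset\mathcal N\}\to1$ when $\theta=\theta^0$. In the uniform cases above, the convergence is uniform for $\theta$ in a smaller neighborhood of $\theta^0$.*

*Proof.* We first show that distinct curves in $\mathcal C$ give distinct conditional laws at some state. In Model L this state can be taken in the support of $X_t$.

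In Model G, fix $\tau$. For small $x$, the function $f_{x,\theta}$ is increasing on a compact interval containing $\tau$ and $\frac12$ in its interior. With (2.1), this shows that $f_{x,\theta}(\tau)$ is the conditional $\tau$-quantile for all sufficiently small $x$. The conditional laws thus determine $\omega$, $\alpha$ and $\alpha\beta$. They determine $\beta$ by continuity.

In Model L, the conditional moments are polynomials in $x$, and the support has positive measure. So the conditional laws determine all moments of the bounded vector $\theta(U_t)$, and hence its law. Two simple arcs with the same law differ by a homeomorphism of $[0,1]$ that preserves Leb. This is the identity or the reversal, and Assumption 4 excludes the reversal.

Now let $\vartheta^0\ne\theta^0$. Up to exchanging the two curves, there are a state $x^0$ as above and a dyadic $y^0$ with
$$\mathrm{Leb}\{f_{x^0,\vartheta^0}<y^0\}>\mathrm{Leb}\{f_{x^0,\theta^0}\le y^0\}.$$
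By Fatou's lemma, the left side is lower semicontinuous in the state and the curve, and the right side is upper semicontinuous. A fixed gap therefore persists for nearby states and curves.

Take $E=A\times(-\infty,y^0]$, with $A$ a small test ball containing $x^0$. Lemma A.1(i) gives $|\tilde\mu(E)-\mu(E)|\ge cn$, whereas (A.2) with $j=1$ gives $O(\sqrt n)$. So a neighborhood of $\vartheta^0$ is excluded from $\mathcal C_n(r)$. Taking $\mathcal N$ open, finitely many such neighborhoods cover $\mathcal C\setminus\mathcal N$. ∎

**Lemma A.3.** *Let $A$ be a test ball, and assume (A.2).*

*(i) Let $b$ lie in a fixed compact set, with $b_2\in[0,\bar\beta]$ in Model G. Suppose that, whenever $\tilde X_t\in A$, both $F_\theta(\cdot\mid X_t)$ and $F_\vartheta(\cdot\mid X_t^\xi)$ are Lipschitz, with a fixed constant, within a fixed distance of $q(\tilde X_t,b)$. Then*
$$\Big|\sum_tI_A(\tilde X_t)\big\{F_\vartheta(q(\tilde X_t,b)\mid X_t^\xi)-F_\theta(q(\tilde X_t,b)\mid X_t)\big\}\Big|\le C\sqrt n.$$

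*(ii) In Model L, for every locally Lipschitz function $\phi$,*
$$\Big|\sum_tI_A(X_t)\int_0^1\{\phi(f_{X_t,\vartheta})-\phi(f_{X_t,\theta})\}\,du\Big|\le C\sqrt n.$$

*Proof.* Put $k_1=\lceil\log_2\sqrt n\rceil$.

(i) Round $b$ down to multiples of $2^{-k}$ to obtain $b^k$. Fix $k_0\ge1$ so that $q(x,b^k)$ lies in the Lipschitz range for all $k\ge k_0$. With $b^{k_0}$ in place of $b$, the claim follows from (A.2) with $j=1$.

Passing from $b^k$ to $b^{k+1}$ adds the strip $E(A;b^k,b^{k+1})$ and removes the strip $E(A;b^{k+1},b^k)$. Each has $\mu\le Cn2^{-k}$. By (3.1) and (A.2) with $j=\lceil k/2\rceil$, each contributes at most $C\sqrt n\,k2^{-k/2}$ for $k<k_1$. These bounds are summable. The final passage from $b^{k_1}$ to $b$ costs at most $Cn2^{-k_1}\le C\sqrt n$.

(ii) The responses concerned lie in a fixed bounded interval. Let $\phi_k$ be the step function that agrees with $\phi$ at the right endpoints of the dyadic intervals of length $2^{-k}$. Then $\phi_k-\phi_{k-1}$ is a combination of at most $C2^k$ disjoint interval indicators, with coefficients $O(2^{-k})$.

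The values of $\mu$ on the corresponding strips sum to at most $n$. By (A.2) with $j=\lceil k/2\rceil$, level $k\le k_1$ contributes at most $C\sqrt n\,k2^{-k/2}$. The terms $\phi_0$ and $\phi-\phi_{k_1}$ contribute $O(\sqrt n)$. ∎

**Lemma A.4.** *Let $\theta$ and $u_0$ satisfy the hypotheses of Theorem 4.1, with $u_0\in J$ in part (i). In Model G put $O=(0,\infty)^m$, padded with zeros, for a sufficiently large $m$. There are $x^1,\dots,x^d\in O$ with the following properties.*

- *Each $f=f_{x^i,\theta}$ satisfies $f'(u_0)=0$ and $f''(u_0)\ne0$, and all other solutions of $f(u)=f(u_0)$ are interior and simple.*
- *The vectors $\nu^i\in\mathbb R^d$, obtained from $\nabla_bq(x^i,\theta(u_0))$ by deleting coordinate $\iota$, are linearly independent.*

*Proof.* Write $f_{x,\theta}(u)=(1,x)\cdot\varphi(u)$. Here $\varphi=\theta$ in Model L, and $\varphi=(\omega,\alpha,\alpha\beta,\dots,\alpha\beta^{m-1})$ with $m\ge3$ in Model G. We first check that conditions (a)–(c) hold for $\varphi$ in Model G.

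The affine function $x\mapsto f'_{x,\theta}(u_0)$ has a positive constant term. By (A.1) it has a negative coefficient when $m$ is large. This gives (a).

Put $\beta_0=\beta(u_0)$. There are linear functionals $\Lambda_1,\Lambda_2$ with $\Lambda_k\varphi(u)=\alpha(u)\{\beta(u)-\beta_0\}^k$. At $u_0$,
$$\Lambda_1\varphi'=\alpha\beta'\ne0,\qquad \Lambda_2\varphi'=0,\qquad \Lambda_2\varphi''=2\alpha\beta'^2\ne0.$$
This gives (b). For (c), suppose $\varphi(u)-\varphi(u_0)=\varrho\,\varphi'(u_0)$. Then $\Lambda_2\varphi(u)=0$, which forces $\Lambda_1\varphi(u)=0$, and so $\varrho=0$. Since $\omega$ is injective, $u=u_0$.

In both models, the hyperplane $\Pi=\{x:(1,x)\cdot\varphi'(u_0)=0\}$ meets $O$. A function $(1,x)\cdot v$ vanishes identically on $\Pi$ only if $v$ is a multiple of $\varphi'(u_0)$. By (b), (c) and (T), almost every $x\in\Pi$ has the first property. If $\Pi$ is a single point, that point has it directly.

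The gradient $\nabla_bq(x,\theta(u_0))$ has the form $(1,\mathsf Lx)$, with $\mathsf L$ linear and onto $\mathbb R^d$. In Model L, $\mathsf L$ is the identity. In Model G, $\mathsf Lx=(S_x(\beta_0),\alpha(u_0)S_x'(\beta_0))$. The hyperplane $\Pi$ is exactly the set where this gradient is orthogonal to $\theta'(u_0)$.

Hence the gradients over any dense subset of $\Pi\cap O$ span $\theta'(u_0)^\perp$. Deleting coordinate $\iota$ is injective on this space, because $\theta_\iota'(u_0)\ne0$. ∎

**Lemma A.5.** *Let $f$ be measurable on $(0,1)$ and $C^2$ on $[u_0-2\ell,u_0+2\ell]\subset(0,1)$, with $|f''|\le K$ there and $K\ge1$. Let $\tilde f=f+\delta\psi((\cdot-u_0)/\ell)$, with $\delta\le\ell^2$ and $\psi$ as in Section A.4. The total variation distance between the laws of $f(U_t)$ and $\tilde f(U_t)$ is at most*
$$C\int_{u_0-\ell}^{u_0+\ell}\min\Big\{1,\frac{K\delta}{f'(u)^2}+\frac{\delta}{\ell|f'(u)|}\Big\}\,du.$$

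*Proof.* Put $W=(u_0-\ell,u_0+\ell)$ and $\mathcal G=\{u\in W:|f'(u)|>8\sqrt{K\delta}\}$. For $u\in\mathcal G$, let $\mathcal I_u$ be the interval of radius $2\delta/|f'(u)|\le\ell$ around $u$. On $\mathcal I_u$, both $f'$ and $\tilde f'$ differ from $f'(u)$ by at most
$$2K\delta/|f'(u)|+2\delta/\ell<|f'(u)|/2.$$
So there is a unique $T(u)\in\mathcal I_u$ with $\tilde f(T(u))=f(u)$. The map $T$ is $C^1$, with $T'(u)=f'(u)/\tilde f'(T(u))$, and
$$|T'(u)-1|\le4K\delta/f'(u)^2+4\delta/\{\ell|f'(u)|\}.$$

The map $T$ is injective. Indeed, if $T(u)=T(\bar u)$, then $f(u)=f(\bar u)$, and $f$ is strictly monotone on the interval $\mathcal I_u\cup\mathcal I_{\bar u}$. Also $T(u)\in W$, since otherwise $f(T(u))=\tilde f(T(u))=f(u)$ would force $T(u)=u$.

Consider the measure with density $\min(1,T')$ on $\mathcal G$, zero on $W\setminus\mathcal G$, and one outside $W$. Both laws dominate its image under $f$. Their distance is therefore at most $\mathrm{Leb}(W\setminus\mathcal G)+\int_{\mathcal G}|T'-1|$. Since $K\delta/f'^2\ge1/64$ on $W\setminus\mathcal G$, the stated bound follows. ∎
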